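# When can sensitivity analysis for contamination be avoided? Sharp homophily thresholds in egocentric-network randomized trials

Claude

*Autonomous unpublished manuscript*

## Abstract

In an egocentric-network randomized trial (ENRT), unrecorded edges between ego-networks bias the usual effect estimators. Weinstein and Nevo (2026) correct this bias using parameters supplied by the analyst: the expected numbers of missing edges and an effect ratio $\kappa$. We determine when the trial itself can replace these parameters. We work in their homophily model, with Bernoulli assignment, bounded outcomes, and independent missing edges governed by a known exponential distance kernel. Expected missing degrees are bounded, the covariates have fixed dimension, and each participant has about $b$ of the $n$ egos within the range of the kernel, with $b$ above a constant. For balanced samples, the minimax root mean squared error is of order $\min(1,b/\sqrt n)$ for the indirect effect and $\min(1,b^{3/2}/\sqrt n)$ for the direct effect. The latter improves to $\min(1,b/\sqrt n)$ if the expected number of missing edges is known. If every alter has its own unknown expected number of missing edges, the minimax error for the indirect effect converges, away from the transition points, to an explicit step function of $\log b/\log n$. The lower bounds cover all estimators and hold for binary outcomes.

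## 1 Introduction

Interventions delivered to one person often affect that person's contacts. An ENRT studies such effects without mapping a whole network. Index participants (egos) recruit some of their contacts (alters), and treatment is randomized among the egos (Buchanan et al., 2018). The recorded ego-networks are disjoint, but a participant may also know egos outside his or her own ego-network. These missing edges contaminate the comparison between the arms.

Weinstein and Nevo (2026), henceforth WN, derived the resulting bias and corrected it. Their correction for the indirect effect needs the expected number $m^a$ of missing alter–ego edges. Their correction for the direct effect needs the expected number $m^e$ of missing ego–ego edges, the ratio $\kappa$ of the direct effects with and without exposure, and a covariance condition. In their Example 4, which they apply to the HPTN 037 trial, missing edges are distributed over pairs according to covariate similarity. The parameters $m^a$, $m^e$ and $\kappa$ are then varied over a range or calibrated from validation data.

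In this paper, we ask how much of this outside input is necessary. Under homophily, an alter whose look-alikes among the egos happen to be treated is more likely to be contaminated. The randomization therefore carries information about the sensitivity parameters. We find out when this information suffices.

Let $n$ be the number of egos, and let $b$ be the approximate number of egos within the range of the similarity kernel. Under the assumptions of Section 2, which include a known kernel and independent edges, we obtain the following.

| Estimand | Unknown, besides the potential outcomes | Minimax error | Uniformly consistent estimation is possible iff |
|---|---|---|---|
| Indirect | $m^a$ | $\asymp\min(1,b/\sqrt n)$ | $b=o(n^{1/2})$ |
| Direct | nothing ($\kappa$ is not supplied) | $\asymp\min(1,b/\sqrt n)$ | $b=o(n^{1/2})$ |
| Direct | $m^e$ ($\kappa$ is not supplied) | $\asymp\min(1,b^{3/2}/\sqrt n)$ | $b=o(n^{1/3})$ |
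| Indirect | each alter's expected missing degree | $\to E_K/(1+E_K)$ if $b^{K+1}\ll n\ll b^{K+2}$ | $b=n^{o(1)}$ |

In the last row $b\to\infty$, and $E_K$ is the error of a best weighted polynomial approximation of degree $K$. On one side of each threshold, the sensitivity parameters can be dispensed with. On the other side, no estimator can do without outside information, however many alters are recruited.

These results connect to three lines of work. First, corrections for missing edges commonly use auxiliary measurements, such as validation samples (Chao et al., 2023), replicate networks (Li et al., 2021), or aggregate degree statistics (Marray, 2024). We use only the trial data and the kernel.

Second, chance variation in nearby treatments has long been used to measure spillovers (Miguel and Kremer, 2004). Our statistics multiply outcomes by products of centered treatments, as do those of Cortez-Rodriguez et al. (2023). Shankar et al. (2024) apply such statistics to a known superset of the neighbors and bound the bias due to truncating the interaction order. Hayes and Levin (2024) show, for linear-in-means models, that large neighborhoods can make identified effects inestimable. Our contribution is to locate the exact thresholds for ENRTs, with lower bounds against every estimator.

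Third, design-based minimax theory has been developed by Kandiros et al. (2026), for an observed network, and by Karwa and Airoldi (2026). Our lower bounds are driven by the network being unobserved. They use the classical method of two priors (Tsybakov, 2009) and the duality between moment matching and polynomial approximation (Lepski et al., 1999; Cai and Low, 2011). The main additional step is to construct bounded potential outcomes, chosen before randomization, that conceal the response to nearby treatments.

Section 2 gives the model. Section 3 presents the estimators and results, and Section 4 discusses their scope. The proofs are in the Appendix.

## 2 Egocentric-network randomized trials with homophily

### 2.1 Design, potential outcomes, and estimands

Let $\mathcal R_e$ be the set of $n$ egos and $\mathcal R_a$ the set of $n_a\ge n$ alters. Write $e(i)$ for the ego that recruited alter $i$, and put $e(i)=i$ for an ego. Egos receive independent treatments $Z_j\sim\text{Bernoulli}(p)$, with $p\in(0,1)$ fixed. Alters are untreated.

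The exposure $F_i$ equals one if $i$ has a treated neighbor, through a recorded or a missing edge. We observe $Y_i=Y_i(Z_i,F_i)$, where the potential outcomes are arbitrary fixed numbers in $[0,1]$. With $\Delta_i(f)=Y_i(1,f)-Y_i(0,f)$, the estimands of WN are
$$
IE=\frac1{n_a}\sum_{i\in\mathcal R_a}\{Y_i(0,1)-Y_i(0,0)\},\qquad DE=\frac1n\sum_{i\in\mathcal R_e}\Delta_i(0).
$$
Their parameter $\kappa$ is $\sum_i\Delta_i(1)/\sum_i\Delta_i(0)$.

### 2.2 Missing edges

Each participant has fixed, observed covariates $X_i\in\mathbb R^d$. The strength of homophily $\gamma\ge0$ is known and may depend on $n$. Put $x_i=\gamma X_i$, and partition $\mathbb R^d$ into half-open unit cubes, called *cells*.

**Assumption 1 (Balanced sample).** There are a number $b$ and a constant $\Lambda$ such that every cell containing a participant contains between $b$ and $\Lambda b$ egos, and at most $\Lambda b\,n_a/n$ alters. Every ego recruits at most $\Lambda n_a/n$ alters.

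Define $w_{ij}=b^{-1}\exp(-|x_i-x_j|)$, where $|\cdot|$ is the Euclidean norm. For a participant $i$ and an ego $j\ne e(i)$, let $A_{ij}$ indicate an undirected missing edge, and let $\rho_{ij}=\Pr(A_{ij}=1)$.

**Assumption 2 (Homophily).** The missing edges are independent of each other and of the treatments. For some $\theta^a,\theta^e\in[0,\Theta]$, we have $\rho_{ij}=\theta^aw_{ij}$ if $i$ is an alter and $\rho_{ij}=\theta^ew_{ij}$ if $i$ is an ego. The constant $\Theta>0$ is known.

Throughout, $c$, $C$ and $b_0$ denote positive constants that depend only on $p,d,\Lambda,\Theta$ and on any other quantity that a statement holds fixed. We always assume $b\ge b_0$. Summing over cells gives
$$
r_0\le r_i:=\sum_{j\in\mathcal R_e\setminus\{e(i)\}}w_{ij}\le C,\qquad \sum_{i\in\mathcal R_a}w_{ij}\le C\,n_a/n, \tag{1}
$$
for a constant $r_0>0$.

Assumption 2 is Example 4 of WN, with $m^a=\theta^a\sum_{\mathcal R_a}r_i$ and $m^e=\frac12\theta^e\sum_{\mathcal R_e}r_i$. Their homogeneous model is the case $\gamma=0$, $b=n$. For covariates spread evenly over the unit cube and integer $\gamma\ge1$, we have $b\asymp n/\gamma^d$.

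The *minimax error* of an estimand $\tau$ is
$$
\inf_{\widehat\tau}\ \sup\ \{\mathbb E(\widehat\tau-\tau)^2\}^{1/2}.
$$
The infimum is over all functions of the treatments, outcomes, covariates and recorded network. The supremum is over the potential outcomes and the unknown edge parameters. The expectation is over the treatments and the missing edges, as in the exposure probabilities of WN (Section 3.4).

## 3 Estimation without sensitivity parameters

### 3.1 Calibration from the randomization

Let $\mathcal I=\mathcal R_a$ and $\theta=\theta^a$ when estimating $IE$, and let $\mathcal I=\mathcal R_e$ and $\theta=\theta^e$ when estimating $DE$. Write $\langle\cdot\rangle$ for the average over $i\in\mathcal I$. Define
$$
(\alpha_i,\tau_i)=\begin{cases}(0,\ Y_i(0,1)-Y_i(0,0)),& i\in\mathcal R_a,\\ (\Delta_i(1),\ \Delta_i(0)-\Delta_i(1)),& i\in\mathcal R_e.\end{cases}
$$
In both cases the estimand is $\langle\alpha_i+\tau_i\rangle$.

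Let $\xi_j=(Z_j-p)/\{p(1-p)\}$. Multiplying by $\xi_j$ and averaging over $Z_j$ takes the contrast between $Z_j=1$ and $Z_j=0$. Hence
$$
\mathbb E[Y_i\xi_{e(i)}\mid Z_{-e(i)}]=\alpha_i+\tau_i\prod_{j\ne e(i)}(1-\rho_{ij}Z_j), \tag{2}
$$
since the product is the probability that no missing edge joins $i$ to a treated ego.

Split the egos of each occupied cell into three parts whose sizes differ by at most one. For each $i\in\mathcal I$, choose two distinct parts $J_i$ and $L_i$ of its cell, neither containing $e(i)$. Units with the same pair $(J_i,L_i)$ form a *group*. Give each unit a *partner* $j(i)\in J_i$, spreading each group as evenly as possible over its available partners. Define
$$
M_{i0}=Y_i\xi_{e(i)},\qquad M_{ik}=(-1)^k\,Y_i\,\xi_{e(i)}\,\xi_{j(i)}\sum_{\substack{S\subset L_i\\|S|=k-1}}\prod_{l\in S}\xi_l\quad(k\ge1).
$$
The naive Horvitz–Thompson estimator is $\langle M_{i0}\rangle$.

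Put $q_i=\prod_{j\ne e(i)}(1-p\rho_{ij})$ and $\phi_{ij}=\rho_{ij}/(1-p\rho_{ij})$. Since $\mathbb E[-\xi_j(1-\rho_{ij}Z_j)]=\rho_{ij}$, equation (2) gives
$$
\mathbb EM_{i0}=\alpha_i+\tau_iq_i,\qquad \mathbb EM_{ik}=\tau_iq_i\,\phi_{ij(i)}\sum_{\substack{S\subset L_i\\|S|=k-1}}\prod_{l\in S}\phi_{il}. \tag{3}
$$
We write $q_i(t)$ and $\phi_{ij}(t)$ for these quantities at $\rho_{ij}=tw_{ij}$.

Ratios of successive means in (3) depend only on $\theta$, apart from the term $\alpha_i$. They cannot be used directly, because the $\tau_i$ may vanish or cancel. The following rule avoids division by estimated effects. Suppose that statistics $B_i,B_i'$ satisfy $\mathbb EB_i'=\psi_i(\theta)\,\mathbb EB_i$ for known increasing functions $\psi_i$. Given known weights $h_i(t)$, put $\widehat\Phi(t)=\langle h_i(t)B_i\rangle$ and
$$
T(t,u)=\left\langle\{B_i'-\psi_i(t)B_i\}\,\frac{h_i(u)-h_i(t)}{\psi_i(u)-\psi_i(t)}\right\rangle,\qquad \widehat\theta=\arg\min_{t\in[0,\Theta]}\ \max_{u\in[0,\Theta]}|T(t,u)|. \tag{4}
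$$
The ratio is extended continuously to $t=u$, and we take the smallest minimizer.

### 3.2 Indirect effect

Take
$$
B_i=M_{i0},\qquad B_i'=bM_{i1},\qquad \psi_i=b\phi_{ij(i)},\qquad h_i=1/q_i. \tag{5}
$$
Then $\widehat\Phi(t)$ is exactly the bias-corrected estimator of WN at the postulated value $\theta^a=t$. Thus (4) selects a point on their sensitivity curve from the data.

**Proposition 1.** *Under Assumptions 1–2, the minimax error for $IE$ lies between $c\min(1,b/\sqrt n)$ and $C\min(1,b/\sqrt n)$. The estimator $\widehat\Phi(\widehat\theta)$ defined by (4)–(5) has error at most $Cb/\sqrt n$.*

When $m^a$ is known, the estimator of WN has error $O(n^{-1/2})$ for every $b$, by Lemma 1 in the Appendix. Not knowing this one number therefore costs a factor of order at least $\min(b,\sqrt n)$.

### 3.3 Direct effect

By (3), the naive estimator falls short of $DE$ by $\langle\tau_i(1-q_i)\rangle$ in expectation. To estimate this term, take
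$$
B_i=bM_{i1},\qquad B_i'=bM_{i2},\qquad \psi_i=\sum_{l\in L_i}\phi_{il},\qquad h_i=\frac{1/q_i-1}{b\phi_{ij(i)}}, \tag{6}
$$
with $h_i$ extended continuously to zero.

**Proposition 2.** *Suppose that Assumptions 1–2 hold.*

*(a) If $\theta^e\in(0,\Theta]$ is fixed and known, the minimax error for $DE$ lies between $c\min(1,b/\sqrt n)$ and $C\min(1,b/\sqrt n)$. The estimator $\langle M_{i0}\rangle+\widehat\Phi(\theta^e)$ is unbiased, with error at most $Cb/\sqrt n$.*

*(b) If $\theta^e$ is unknown, the minimax error lies between $c\min(1,b^{3/2}/\sqrt n)$ and $C\min(1,b^{3/2}/\sqrt n)$. The estimator $\langle M_{i0}\rangle+\widehat\Phi(\widehat\theta)$ defined by (4) and (6) has error at most $Cb^{3/2}/\sqrt n$.*

Neither estimator requires $\kappa$ or the covariance condition of WN (their Assumption 4). When $n^{1/3}\ll b\ll n^{1/2}$, the trial alone determines the indirect effect but not the direct effect.

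The exponents have an informal explanation. The treated fraction of a cell fluctuates by $b^{-1/2}$, so the response of order $k$ has size $b^{-k/2}$. Potential outcomes may differ by a constant between cells, and there are about $n/b$ cells. The coefficient of order $k$ is therefore learned to accuracy $b^{k/2}\sqrt{b/n}$. Proposition 2(b) needs $k=2$ because of the additional unknown term $\alpha_i$ in (2).

### 3.4 Heterogeneous numbers of missing edges

Alters may differ in sociability in ways that are unobserved and related to their outcomes. We allow this as follows.

**Assumption 3 (Unknown sociability).** Assumption 2 holds, except that for alters $\rho_{ij}=\lambda_iw_{ij}/r_i$. The expected missing degrees $\lambda_i\in[0,\bar\lambda]$ are arbitrary and unknown, and the constant $\bar\lambda>0$ is known.

For an integer $K\ge0$, define
$$
E_K=\min_{\deg P\le K}\ \max_{0\le t\le\bar\lambda}\,|1-e^{-pt}P(t)|,
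$$
where $P$ ranges over real polynomials. We have $E_K>0$ because $e^{pt}$ is not a polynomial, and $E_K\to0$ by the Weierstrass theorem.

**Proposition 3.** *Suppose that Assumptions 1 and 3 hold, that $K$ is fixed, and that $n,b\to\infty$. Let $\mathrm{Err}_n$ be the minimax error for $IE$.*

*(a) If $b^{K+1}=o(n)$, then $\limsup\mathrm{Err}_n\le E_K/(1+E_K)$.*

*(b) If $n=o(b^{K+2})$, then $\liminf\mathrm{Err}_n\ge E_K/(1+E_K)$.*

**Corollary 1.** *In this setting, if $b\asymp n^a$ with $1/(K+2)<a<1/(K+1)$, then $\mathrm{Err}_n\to E_K/(1+E_K)$. Moreover, $\mathrm{Err}_n\to0$ if and only if $\log b=o(\log n)$.*

For the last statement, apply (a) for every $K$ when $\log b=o(\log n)$. Otherwise, apply (b) with a large $K$ along a subsequence.

**Example 1.** Take $p=1/2$ and $\bar\lambda=2$, matching the treatment probability and roughly the largest mean contamination in the data analysis of WN. For $n^{1/2}\ll b\ll n$, the limiting error is $(1-e^{-1})/2\approx0.316$.

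For $K=1$, the optimal $e^{-t/2}P(t)$ is proportional to $e^{-t/2}\{1+(e-1)t/2\}$, by equioscillation. This function equals one at both endpoints and has maximum $M=(e-1)e^{-(e-2)/(e-1)}$. Hence for $n^{1/3}\ll b\ll n^{1/2}$ the limiting error is $(M-1)/(2M)\approx0.058$. Crossing the first threshold removes about four fifths of the irreducible error.

## 4 Discussion

Within the homophily model, the need for sensitivity parameters depends on how many egos resemble a given participant. If $\gamma$ is fixed and the covariates are bounded, Assumption 1 forces $b\asymp n$. All four minimax errors then stay bounded away from zero, so the outside input used by WN cannot be removed. With sufficiently strong homophily, as when contacts are geographically local, it can. None of the rates depends on $n_a$: recruiting more alters does not move the thresholds.

The results have several limitations. The upper bounds need the kernel, including $\gamma$, to be correct, whereas the lower bounds persist in any larger model. The constants in Propositions 1–2 depend on the covariate dimension and are not sharp, so the results give no numerical guarantee for a trial of the size of HPTN 037. We have not determined the limit in Proposition 3 at the transitions $n\asymp b^{K+1}$. We have also not treated designs other than Bernoulli assignment, or the direct effect with $\kappa$ known and $m^e$ unknown.

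## Appendix A. Proofs and technical details

Write $s=|\mathcal I|/n\ge1$. We use the Efron–Stein inequality repeatedly: the variance of a function of independent variables is at most half the sum of the expected squared changes caused by resampling one variable at a time.

### A.1 Variance and calibration bounds

**Lemma 1.** *Suppose that Assumption 1 and either Assumption 2 or 3 hold. For fixed $k\ge0$ and deterministic $|c_i|\le1$,*
$$
\operatorname{Var}\langle c_iM_{ik}\rangle\le C\,b^{\max(k-1,0)}/n .
$$

*Proof.* Let $u_i=c_iY_i\xi_{e(i)}\xi_{j(i)}$, omitting the last factor if $k=0$. These variables are bounded. Put
$$
N_{ij}=A_{ij}+\mathbb I\{j=e(i)\}+\mathbb I\{j=j(i)\},
$$
with $A_{ie(i)}=0$. For $G\subset\mathcal I$, put $N_{Gj}=\sum_{i\in G}N_{ij}$ and $S_G=\sum_{i\in G}u_i$.

A cell has at most six groups, so an ego is the partner of at most $Cs$ units. With Assumption 1 and (1), this gives $\mathbb EN_{Gj}\le Cs$ and $\sum_j\mathbb EN_{Gj}\le C|G|$. Independence of the edges gives $\operatorname{Var}N_{Gj}\le\mathbb EN_{Gj}$. Therefore
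$$
\sum_j\mathbb EN_{Gj}^2\le Cs|G|. \tag{A.1}
$$

Resampling $Z_j$ changes $u_i$ only if $N_{ij}\ge1$. Resampling an edge changes it with probability at most $2\rho_{ij}$, and affects only the $u_i$ of its endpoints. Efron–Stein thus gives $\operatorname{Var}S_G\le Cs|G|$. The same bound holds conditionally on any subset of the treatments. Taking $G=\mathcal I$ proves the cases $k=0,1$.

Now let $k\ge2$. Up to sign, $\sum_ic_iM_{ik}=\sum_GS_GP_G$. Here $G$ runs over the groups, $L_G$ is the common set $L_i$ of the group, and $P_G=\sum_{S\subset L_G,|S|=k-1}\prod_{l\in S}\xi_l$. Orthogonality gives $\mathbb EP_G^2\le Cb^{k-1}$.

On the event $A_{ij(i)}=0$, the outcome $Y_i$ does not depend on $Z_{j(i)}$. As $j(i)\notin L_G\cup\{e(i)\}$, it follows that $|\mathbb E[u_i\mid Z_{L_G}]|\le C/b$ for $i\in G$. Since $|G|\le Csb$, the conditional variance bound yields
$$
\mathbb E[S_G^2\mid Z_{L_G}]\le Cs^2b. \tag{A.2}
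$$

Let primes denote values after resampling $Z_j$. The change in the sum is
$$
\sum_G(S_G-S_G')P_G'+\sum_GS_G(P_G-P_G').
$$
The first term is at most $C\sum_GN_{Gj}|P'_G|$ in absolute value. By Minkowski's inequality conditional on the edges, its second moment is at most $Cb^{k-1}\mathbb EN_{\mathcal Ij}^2$.

The second term has at most six nonzero summands. Each difference $P_G-P_G'$ is a function of $(Z_{L_G},Z_j')$ with second moment at most $Cb^{k-2}$. By (A.2), the second term has second moment at most $Cs^2b^{k-1}$.

Summing over $j$ and using (A.1) gives $Cs^2nb^{k-1}$. Resampling the edges adds at most $Cb^{k-1}\sum_{i\in\mathcal I}\sum_j\rho_{ij}\le Csnb^{k-1}$. Dividing by $|\mathcal I|^2=s^2n^2$ finishes the proof. ∎

**Lemma 2.** *In the setting of (4), suppose that $h_i$, $\psi_i$ and their first three derivatives are bounded by $C$ on $[0,\Theta]$, and that $d\psi_i/dt\ge c$. Suppose that $\langle c_iB_i\rangle$ and $\langle c_iB_i'\rangle$ have variance at most $v^2$ for all deterministic $|c_i|\le1$. Then, with $\Phi(t)=\mathbb E\widehat\Phi(t)$,*
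$$
\mathbb E\{\widehat\Phi(\widehat\theta)-\Phi(\theta)\}^2\le Cv^2 .
$$

*Proof.* Let $\overline T=\mathbb ET$ and $\eta=\max_{t,u}|T-\overline T|$. The relation $\mathbb EB_i'=\psi_i(\theta)\mathbb EB_i$ gives
$$
\overline T(\theta,u)=0,\qquad \overline T(t,\theta)=\Phi(\theta)-\Phi(t).
$$
By the definition of $\widehat\theta$,
$$
|\Phi(\theta)-\Phi(\widehat\theta)|\le|T(\widehat\theta,\theta)|+\eta\le\max_u|T(\theta,u)|+\eta\le2\eta .
$$

The ratio in (4) is the mean of $dh_i/dt$ between $t$ and $u$, divided by the corresponding mean of $d\psi_i/dt$. It therefore has bounded derivatives up to order two. Let $f=T-\overline T$. At every point, each of $f$, $\partial_tf$, $\partial_uf$ and $\partial_t\partial_uf$ is a centered average of the $B_i$ and $B_i'$ with bounded weights, so its second moment is at most $Cv^2$.

The fundamental theorem of calculus, applied in each variable, gives
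$$
\max f^2\le C\int_{[0,\Theta]^2}\{f^2+(\partial_tf)^2+(\partial_uf)^2+(\partial_t\partial_uf)^2\}.
$$
Thus $\mathbb E\eta^2\le Cv^2$. The same argument in one variable gives $\mathbb E\max_t|\widehat\Phi(t)-\Phi(t)|^2\le Cv^2$, and the triangle inequality finishes the proof. ∎

### A.2 Proofs of the upper bounds

The zero estimator has error at most one, so it suffices to analyze the stated estimators.

**Propositions 1 and 2.** For $b\ge b_0$, (1) shows that $1/q_i(t)$ is analytic and uniformly bounded on the complex disc $|t|\le2\Theta$. So is $\{1/q_i(t)-1\}/t$. Also, $e^{-\sqrt d}\le bw_{ij}\le1$ when $i$ and $j$ share a cell, and $b/4\le|L_i|\le\Lambda b$. Hence the functions in (5) and (6) satisfy the smoothness and monotonicity conditions of Lemma 2. In both cases (3) gives $\mathbb EB_i'=\psi_i(\theta)\mathbb EB_i$.

For (5), we have $\Phi(\theta)=\langle\tau_i\rangle=IE$, and Lemma 1 gives $v=Cb/\sqrt n$. Lemma 2 yields the upper bound in Proposition 1.

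For (6), we have $\Phi(\theta)=\langle\tau_i(1-q_i)\rangle$, so $\mathbb E\langle M_{i0}\rangle+\Phi(\theta)=DE$. Lemma 1 with $k=0,1$ yields the upper bound in Proposition 2(a). Lemma 2 with $v=Cb^{3/2}/\sqrt n$ yields the one in Proposition 2(b). ∎

**Proposition 3(a).** Write $E=E_K$, and let $P(t)=\sum_{k\le K}a_kt^k$ attain it. Put $d_{i0}=1$ and
$$
d_{ik}=r_i^{-k}\,w_{ij(i)}\sum_{S\subset L_i,\,|S|=k-1}\ \prod_{l\in S}w_{il}\ \ge\ c/b\qquad(1\le k\le K).
$$
We have $q_i=e^{-p\lambda_i}+O(1/b)$ and $\phi_{ij}=\rho_{ij}\{1+O(1/b)\}$. Hence (3) gives $\mathbb EM_{ik}/d_{ik}=\tau_ie^{-p\lambda_i}\lambda_i^k+O(1/b)$, uniformly. Use the estimator
$$
\frac1{1+E}\left\langle\sum_{k\le K}\frac{a_kM_{ik}}{d_{ik}}+2E\left(\frac{Z_{e(i)}Y_i}{p}-\frac12\right)\right\rangle .
$$
Its variance is $O(b^{K+1}/n)=o(1)$, by Lemma 1 and the identity $Z_{e(i)}Y_i=Z_{e(i)}Y_i(0,1)$.

Put $y_{if}=Y_i(0,f)-\frac12$ and $\eta_i=1-e^{-p\lambda_i}P(\lambda_i)\in[-E,E]$. Up to $O(1/b)$, the bias of the term for alter $i$ is
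$$
\frac{(1-\eta_i)\tau_i+2Ey_{i1}}{1+E}-\tau_i=\frac{(E-\eta_i)y_{i1}+(E+\eta_i)y_{i0}}{1+E}.
$$
Since $|y_{if}|\le\frac12$, this is at most $E/(1+E)$ in absolute value. ∎

### A.3 Concealing the response to nearby treatments

Appending a zero coordinate to the covariates if necessary, assume that $d$ is odd. Let $\mathcal H$ be the Sobolev space of functions on $\mathbb R^d$ whose weak derivatives up to order $(d+1)/2$ are square integrable. For a unit cube $\Omega$, put
$$
\|f\|_\Omega^2=C_0^2\sum_{|\alpha|\le(d+1)/2}\int_\Omega|\partial^\alpha f|^2,\qquad \|f\|^2=\sum_{\text{cells }\Omega}\|f\|_\Omega^2 .
$$
The order exceeds $d/2$, so point evaluation is continuous, and the Sobolev spaces on $\mathbb R^d$ and on a cube are Banach algebras (Adams and Fournier, 2003, Theorems 4.12 and 4.39). Choose $C_0$ so that $\|fh\|_\Omega\le\|f\|_\Omega\|h\|_\Omega$. Then also $\|fh\|\le\|f\|\|h\|$.

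The function $\chi(x)=e^{-|x|}$ has Fourier transform proportional to $(1+|\omega|^2)^{-(d+1)/2}$, so $\chi\in\mathcal H$. For an ego $j$, put $w_j(x)=b^{-1}\chi(x-x_j)$. Each point lies in at most $2^d\Lambda b$ of the translates $\Omega-x_j$. Therefore
$$
\|w_j\|\le C/b,\qquad t_\Omega:=\sum_j\|w_j\|_\Omega^2\le C/b,\qquad\sum_\Omega t_\Omega\le Cn/b^2. \tag{A.3}
$$
With products over all egos, define
$$
q(x;\theta)=\prod_j\{1-p\theta w_j(x)\},\qquad R(x;\theta)=\frac{\prod_j\{1-\theta w_j(x)Z_j\}}{q(x;\theta)} .
$$
If $Z_{e(i)}=0$, the numerator at $x_i$ is the conditional probability that $i$ is unexposed, when its edge probabilities are $\theta w_{ij}$.

**Lemma 3.** *For $|\theta|<\sqrt b$, we have $R(\cdot\,;\theta)=1+\sum_{l\ge1}\theta^lR_l$, where the $R_l\in\mathcal H$ are functions of $Z$ and*
$$
\mathbb E\|R_l\|^2\le Cn/b^{l+1}.
$$
*The constant does not depend on $l$.*

*Proof.* Let $\theta$ be complex with $|\theta|\le\sqrt b$. For $b\ge b_0$ we have $|\theta|\|w_j\|<\frac12$. Thus $a_j=\theta w_j/(1-p\theta w_j)$ is a convergent power series in $\mathcal H$, and $\|a_j\|_\Omega\le2|\theta|\|w_j\|_\Omega$.

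We have $R=\prod_j\{1-a_j(Z_j-p)\}$. Products of the $Z_j-p$ over distinct sets are orthogonal, and $p(1-p)\le\frac14$. So
$$
\mathbb E\|R-1\|_\Omega^2\le\sum_{S\ne\emptyset}\prod_{j\in S}|\theta|^2\|w_j\|_\Omega^2\le e^{bt_\Omega}-1\le Cb\,t_\Omega,
$$
using $bt_\Omega\le C$. Summing over cells gives $\mathbb E\|R-1\|^2\le Cn/b$. Cauchy's estimate on $|\theta|=\sqrt b$, for the holomorphic map $\theta\mapsto R-1$ with values in $L^2(Z;\mathcal H)$, proves the claim. ∎

**Lemma 4.** *There is a random function $g:\mathbb R^d\to[-1,1]$ with mean zero and the following properties.*

*(i) For real $f_0,f_1\in\mathcal H$, the squared Hellinger distance between the laws of $\{(g+f_0)(x_i)\}_{i\in\mathcal I}$ and $\{(g+f_1)(x_i)\}_{i\in\mathcal I}$ is at most $C\|f_0-f_1\|^2$.*

*(ii) If the functions $\eta_i$ are $L$-Lipschitz on $[-1,1]$, then $\operatorname{Var}\langle\eta_i(g(x_i))\rangle\le CL^2b/n$.*

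*Proof.* Fix a real Schwartz function $\zeta$ whose Fourier transform equals one on $[-1,1]^d$ and vanishes outside $[-\pi,\pi]^d$. For $l\ge0$ and $m\in\mathbb Z^d$, put $\zeta_{lm}(x)=c\,2^{-l/2}\zeta(2^lx-m)$, with $c$ small enough that $\sum_{l,m}|\zeta_{lm}(x)|\le1$ for all $x$. Let
$$
g=\sum_{l,m}U_{lm}\zeta_{lm},
$$
where the $U_{lm}$ are independent with density $\cos^2(\pi u/2)$ on $[-1,1]$.

(i) Decompose $f\in\mathcal H$ as $\sum_{l\ge0}f^{(l)}$. Here $f^{(0)}$ carries the frequencies $|\omega|_\infty\le1$, and $f^{(l)}$ carries $2^{l-1}<|\omega|_\infty\le2^l$. The series converges uniformly, because the Fourier transform of $f$ is integrable. Expanding the transform of $f^{(l)}$ in a Fourier series on $[-2^l\pi,2^l\pi]^d$ gives the sampling identities
$$
f^{(l)}(x)=\sum_mf^{(l)}(2^{-l}m)\,\zeta(2^lx-m),\qquad\sum_mf^{(l)}(2^{-l}m)^2=2^{ld}\int|f^{(l)}|^2 .
$$
Hence $f=\sum_{l,m}\beta_{lm}\zeta_{lm}$, with coefficients linear in $f$, and
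$$
\sum_{l,m}\beta_{lm}^2=c^{-2}\sum_l2^{l(d+1)}\int|f^{(l)}|^2\le C\|f\|^2 .
$$

Adding $f$ to $g$ therefore shifts each $U_{lm}$ by $\beta_{lm}$. The square root of the density of $U_{lm}$ has a weak derivative with squared $L^2$ norm $\pi^2/4$. A shift by $\beta$ thus has squared Hellinger distance at most $\pi^2\beta^2/4$. This distance is subadditive over independent coordinates and does not increase under measurable maps, which proves (i).

(ii) A cell contains at most $\Lambda sb$ units of $\mathcal I$, and $|\zeta_{lm}(x)|\le C(1+|x-2^{-l}m|)^{-d-1}$. So $\langle|\zeta_{lm}(x_i)|\rangle\le Cb/n$. These averages sum to at most one over $(l,m)$. By Efron–Stein, the variance is at most $2L^2\sum_{l,m}\langle|\zeta_{lm}(x_i)|\rangle^2\le CL^2b/n$. ∎

We use (i) as follows. Draw $g$ independently of $Z$. Suppose that, given $Z$, the data under two priors are generated by the same Markov kernel from the values of $g+f_0$ and $g+f_1$, where $f_0,f_1$ are functions of $Z$. Total variation is bounded by Hellinger distance, so the laws of the data satisfy
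$$
\mathrm{TV}^2\le C\,\mathbb E\|f_0-f_1\|^2. \tag{A.4}
$$
With countably many independent copies of $g$, the right-hand sides add.

In all the priors below, the potential outcomes are binary and are drawn independently of $Z$. Outcomes of participants outside $\mathcal I$ are set to zero.

### A.4 Proofs of the lower bounds in Propositions 1 and 2

Take $k=1$ for Propositions 1 and 2(a), and $k=2$ for Proposition 2(b). For a small constant $c_1\le\min(1,\Theta)$, put
$$
\varepsilon=\min\Big(1,\sqrt{n/b^{k+1}}\Big),\qquad\delta=c_1\min\Big(1,\sqrt{b^{k+1}/n}\Big).
$$
In each case we construct two priors with the following properties, where the constants do not depend on $c_1$.

1. The laws of the data satisfy $\mathrm{TV}^2\le C(\delta/\varepsilon)^2n/b^{k+1}=Cc_1^2$.
2. The prior means of the estimand differ by at least $c\delta$.
3. The prior variances of the estimand are at most $C(\varepsilon^2b/n+1/n)$.

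These properties suffice. Choose $c_1$ so that $\mathrm{TV}\le\frac14$. Since $b\le n$, the variances are at most $C\delta^2/(c_1^2b)$. For $b\ge b_0$, the estimand is therefore within $c\delta/4$ of its prior mean with probability at least $\frac78$. Given any estimator, the test that selects the nearer prior mean fails with probability at least $\frac38$ under one of the priors. Under that prior, the estimator errs by at least $c\delta/4$ with probability at least $\frac14$. The minimax error is thus at least $c\delta/8$.

**Indirect effect.** The two priors have $\theta=0$ and $\theta=\delta$. Put $\ell_j=-\log(1-\theta w_j)$. Its power series gives $\|\ell_j\|\le C\theta/b$. Set $Y_i(0,1)=0$. Given $g$, draw the $Y_i(0,0)$ independently from Bernoulli distributions with means
$$
c_0\exp\Big\{\varepsilon g(x_i)+p\sum_j\ell_j(x_i)\Big\}.
$$
By (1), the constant $c_0>0$ can be chosen so that these means are at most one for all $\theta\le1$.

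Given $(g,Z)$, the observed outcomes are independent. If $Z_{e(i)}=1$, then $Y_i=0$. Otherwise, alter $i$ is unexposed with probability $\exp\{-\sum_j\ell_j(x_i)Z_j\}$. So $Y_i$ is Bernoulli with mean
$$
c_0\exp\{\varepsilon(g+f)(x_i)\},\qquad f=-\varepsilon^{-1}\sum_j(Z_j-p)\ell_j .
$$
Under the first prior $f=0$. Under the second, $\mathbb E\|f\|^2\le C(\delta/\varepsilon)^2n/b^2$. Property 1 follows from (A.4).

The prior means of $IE$ differ by at least $c_0e^{-1}pr_0\delta$, which is property 2. Property 3 follows from Lemma 4(ii) and independence given $g$. ∎

**Direct effect.** For $\theta\in[0,\Theta]$ and $a\in[0,2\delta]$, define a prior as follows. Set $Y_i(1,0)=Y_i(1,1)=1$. Given $g$, draw all $Y_i(0,1)$ and $Y_i(0,0)$ independently from Bernoulli distributions with respective means
$$
\mu_i=\tfrac12-a+\tfrac\varepsilon4g(x_i)\qquad\text{and}\qquad\mu_i+\frac a{q(x_i;\theta)} .
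$$
These lie in $[0,1]$ when $c_1$ is small. Property 3 holds as before.

A treated ego always has outcome one. The exposure of an untreated ego depends only on its edges to treated egos, and these edge sets are disjoint for different untreated egos. Given $(g,Z)$, the untreated outcomes are therefore independent Bernoulli variables with means
$$
\mu_i+aR(x_i;\theta)=\tfrac12+\tfrac\varepsilon4(g+f)(x_i),\qquad f=\frac{4a}\varepsilon\sum_{l\ge1}\theta^lR_l .
$$
The prior mean of $DE$ is $\frac12-a\langle1/q(x_i;\theta)-1\rangle$. The power series of $1/q(x_i;\theta)$ in $\theta$ has nonnegative coefficients. Its linear coefficient is at least $pr_0$, and its quadratic coefficient is at least $p^2r_0^2/2$.

For part (a), use the known $\theta$ with $a=0$ and $a=\delta$. Lemma 3 and (A.4) give property 1 with $k=1$. The prior means differ by at least $pr_0\theta\delta$.

For part (b), use $(\theta,a)=(\Theta,\delta)$ and $(\theta,a)=(\Theta/2,2\delta)$. The terms with $l=1$ agree, so the two functions $f$ differ by
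$$
\frac{4\delta}\varepsilon\sum_{l\ge2}(1-2^{1-l})\,\Theta^lR_l .
$$
Lemma 3 and (A.4) give property 1 with $k=2$. The linear terms also cancel in the prior means. All higher terms have the same sign, so the means differ by at least $p^2r_0^2\Theta^2\delta/4$. ∎

### A.5 Proof of Proposition 3(b)

The number $E=E_K$ is the distance in $C[0,\bar\lambda]$ from the constant one to the span of $e^{-pt}t^l$, $0\le l\le K$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[0,\bar\lambda]$ of total variation one such that
$$
\int d\nu=E,\qquad m_l:=\int e^{-pt}t^l\,\nu(dt)=0\quad(0\le l\le K).
$$
For every $l$ we have $|m_l|\le\bar\lambda^l$.

**The priors.** Fix $\varepsilon\in(0,\frac14)$ and put $\beta=(1-2\varepsilon)/(1+E)$. Define
$$
\nu_i(dt)=\frac{\beta e^{-pt}}{q(x_i;t/r_i)}\,\nu(dt),\qquad v_i=\int d\nu_i,\qquad\pi_i=1-v_i-\int d|\nu_i| .
$$
Since $\sum_jw_j(x_i)=r_i+O(1/b)$, we have $q(x_i;t/r_i)=e^{-pt}+O(1/b)$ uniformly. Hence $v_i=\beta E+O(1/b)$ and $\pi_i=2\varepsilon+O(1/b)$. For large $b$, it follows that $v_i>0$ and $\pi_i\ge\varepsilon$.

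Draw independent copies $g_l$, $l>K$, of the function in Lemma 4, and put
$$
\Gamma_i=\sum_{l>K}\Big(\frac{r_0}{2r_i}\Big)^lg_l(x_i)\in[-1,1].
$$
For $\sigma\in\{-1,1\}$, the prior with sign $\sigma$ draws the alters independently given these functions, from three types.

1. Draw $\lambda_i$ from the subprobability measure $|\nu_i|$. Set $\tau_i=\sigma\,\frac{d\nu}{d|\nu|}(\lambda_i)\in\{-1,1\}$, with $Y_i(0,1)=(1+\tau_i)/2$ and $Y_i(0,0)=(1-\tau_i)/2$.
2. With probability $v_i$, set $\lambda_i=0$ and $Y_i(0,1)=Y_i(0,0)=(1-\sigma)/2$.
3. With probability $\pi_i$, set $\lambda_i=0$. Draw $Y_i(0,1)$ and $Y_i(0,0)$ from Bernoulli distributions with means $\frac12$ and $\frac12+\varepsilon\Gamma_i/(2\pi_i)$, respectively.

**The data do not distinguish the priors.** Condition on the $g_l$ and on $Z$. The observed outcomes are then independent and binary. The first two types contribute $\sigma v_i/2$ and $-\sigma v_i/2$ to the mean of $Y_i(0,1)-\frac12$, and the third contributes zero. So $Y_i$ has mean $\frac12$ when $Z_{e(i)}=1$.

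When $Z_{e(i)}=0$, we have $Y_i=Y_i(0,1)-\tau_i(1-F_i)$, whose mean is
$$
\frac12+\frac\varepsilon2\Gamma_i-\sigma\beta\int e^{-pt}R(x_i;t/r_i)\,\nu(dt).
$$
Expand $R$ by Lemma 3. The terms of order at most $K$ vanish, so the mean equals
$$
\frac12+\frac\varepsilon2\sum_{l>K}\Big(\frac{r_0}{2r_i}\Big)^l(g_l-\sigma f_l)(x_i),\qquad f_l=\frac{2\beta m_l}\varepsilon\Big(\frac2{r_0}\Big)^lR_l .
$$
By (A.4) and Lemma 3,
$$
\mathrm{TV}^2\le\frac C{\varepsilon^2}\sum_{l>K}\Big(\frac{2\bar\lambda}{r_0}\Big)^{2l}\frac n{b^{l+1}}=O\Big(\frac n{\varepsilon^2b^{K+2}}\Big)\longrightarrow0 .
$$

**The estimands are separated.** Given the $g_l$, the estimand $IE$ is an average of independent bounded variables with means $\sigma v_i-\varepsilon\Gamma_i/2$. Put $t^*=E/(1+E)$. Under the prior with sign $\sigma$, the $L^2$ distance between $IE$ and $\sigma t^*$ is therefore at most $C\varepsilon+o(1)$.

Every estimator satisfies $\frac12\{(\widehat\tau-t^*)^2+(\widehat\tau+t^*)^2\}\ge(t^*)^2$. Integrate this against the minimum of the two data laws, which has mass $1-\mathrm{TV}$. The triangle inequality under the equal mixture of the two priors then gives
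$$
\mathrm{Err}_n\ge t^*\sqrt{1-\mathrm{TV}}-C\varepsilon-o(1).
$$
Letting $n\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎
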